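\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Sum-Product Algorithm for Check Nodes of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
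Brevik and O'Sullivan showed that, when all check nodes have degree $2$, the messages of the sum-product algorithm obey an exact Perron--Frobenius law that decides convergence. We extend this law to checks of arbitrary degree, where the algorithm is nonlinear. The Tanner graph is assumed connected, with no node of degree $1$ and with a bit of degree at least $3$ on every cycle. For every such graph and every input, the law holds for the moduli of the messages on a critical set of edges. On balanced graphs, which include those with checks of degree $2$ and those of constant bit degree, it holds for all messages, signs included, and characterizes convergence. If all bits have degree $d\ge3$ and some check has degree at least $3$, the log-likelihood ratios divided by $(d-1)^t$ approach a multiple of the sign vector of a codeword, an oscillation that violates every check, or zero. In this case we give an explicit error bound, whose exponent has the best possible order for $d=3$, and apply it to trapping sets.
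\end{abstract}

\maketitle

\section{Introduction}

The sum-product algorithm (SPA) is the standard decoder for low-density parity-check codes. Density evolution describes it well when the block length tends to infinity before the number of iterations does \cite{RU}. Much less is known when the graph and the input are fixed and the algorithm runs indefinitely. Brevik and O'Sullivan \cite{BO} treated this problem for graphs whose check nodes all have degree $2$. There the log-likelihood ratios evolve linearly, and Theorems~4.1 and~4.4 of \cite{BO} say that the message on an edge $e$ at iteration $t$ is
\begin{equation}\label{e:law}
\pm\,\kappa\, z_e\,\rho^t+o(\rho^t).
\end{equation}
Here $\rho$ and $z$ are the Perron eigenvalue and eigenvector of a non-backtracking matrix. The amplitude $\kappa$ and the sign depend on the input, and also periodically on $e$ and $t$ when the matrix is imprimitive. They decide whether the algorithm converges. The only codes covered are repetition codes.

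We remove the restriction on the check degrees and keep the other hypotheses of \cite{BO}, in the following form: the graph is connected, has no node of degree $1$, and has a bit of degree at least $3$ on each cycle. Convergence will always mean that every message tends to $\pm\infty$ with the sign prescribed by a codeword. There are three results, each valid for every input.

First, on any such graph, \eqref{e:law} holds for the moduli of the messages on a \emph{critical class} of edges, with $\rho$ the least of finitely many Perron eigenvalues. When the SPA converges, its smallest message has exact order $\rho^t$ (Theorem~\ref{t:general}).

Second, on \emph{balanced} graphs, \eqref{e:law} holds on all edges, with periodic signs and with error $O(\theta^t)$ for some $\theta<\rho$. The amplitudes and signs again decide convergence (Theorem~\ref{t:balanced}). Graphs with checks of degree $2$ are balanced, so this contains both theorems of \cite{BO}. The graph of every regular LDPC code with bit degree at least $3$ is balanced too.

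Third, suppose that all bits have degree $d\ge3$ and some check has degree at least $3$. Then there are only three possibilities (Theorem~\ref{t:regular}). The SPA converges to a codeword at rate $(d-1)^t$; or it alternates, at that rate, between two complementary words that violate every check; or all its messages grow at an exponentially smaller rate. The gap between the rates is explicit. The amplitude is in general no longer given by a linear form in the input, but the theorem computes it to any prescribed accuracy.

We know of no earlier description of this kind, valid for all inputs, for regular codes with checks of degree greater than $2$. The linear case was also studied in \cite{RKDW}, and Pfister and Vontobel \cite{PV} found the region of convergence for cycle codes, where all bits have degree $2$. For general codes, Heim and Sorger \cite{HS} bounded the growth of messages from above in terms of the bit degrees. Butler and Siegel \cite{BS}, following Sun, compared the growth inside a trapping set with the growth that density evolution predicts outside it. Zhang and Siegel \cite{ZS} analyzed trapping sets under a separation assumption on the computation tree.

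The closest work in method is that of Jian and Pfister \cite{JP}. They used the Lipschitz property of the min-sum rule to prove that a sufficiently attenuated min-sum decoder is a contraction. We use the same property for the unattenuated SPA, which after rescaling is a summable perturbation of a nonexpansive map. Bounded orbits of sup-norm nonexpansive maps are known to be asymptotically periodic \cite{LN}. We argue directly, because we need to identify the limits and the rate. The growth of positive vectors under a minimum of nonnegative matrices, which underlies Theorem~\ref{t:general}, was studied by Bondarenko \cite{Bon}.

Section~\ref{s:graphs} introduces flow matrices and sign patterns. Section~\ref{s:SPA} compares the SPA with the min-sum map, and Section~\ref{s:conv} proves the three theorems. The examples of Section~\ref{s:ex} show in what respects they are sharp. Section~\ref{s:trap} gives the application to trapping sets, and Section~\ref{s:end} collects some remarks and questions.

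\section{Flow Matrices and Sign Patterns}\label{s:graphs}

Let $B$ be a finite Tanner graph with bit set $L$ and edge set $E$, and let $\lam(e)$ be the bit on the edge $e$. Parallel edges are allowed, and two of them form a cycle. Write $\cL(e)$ for the set of other edges at the bit of $e$, and $\cR(e)$ for the set of other edges at its check. A word $w\in\mathbb F_2^L$ \emph{satisfies} a check if the sum of $w_{\lam(e)}$ over the edges of that check is $0$. Throughout the article we assume that
\begin{itemize}
\item $B$ is connected,
\item every node has degree at least $2$,
\item every cycle contains a bit of degree at least $3$.
\end{itemize}
When all checks have degree $2$, these are equivalent to the hypotheses of \cite[\S4]{BO}. Inequalities, maxima and moduli of vectors are taken entrywise, and $\norm{\cdot}$ is the sup norm.

\begin{definition}
A \emph{selection} $p$ assigns to each edge $f$ a probability distribution $(p_{fg})$ on $\cR(f)$. It is \emph{pure} if each distribution is a point mass. Its \emph{flow matrix} is the $E\times E$ matrix
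\[
K_p(e,g)=\sum_{f\in\cL(e)}p_{fg}.
\]
We write $K$ for the flow matrix of the uniform selection, and say that $g$ \emph{feeds} $e$ when $K(e,g)>0$.
\end{definition}

If all checks have degree $2$, there is only one selection, and $K$ is the matrix of \cite{BO}. In a connected graph with all degrees at least $2$ and some degree at least $3$, any two oriented edges are joined by a non-backtracking path \cite[Prop.~2.10]{BO}. Applied to $B$, this shows that $K$ is irreducible.

The \emph{min-sum map} $M:\R^E\to\R^E$ is given by
\[
(MX)_e=\sum_{f\in\cL(e)}\ms_f(X),\qquad
\ms_f(X)=\Big(\prod_{g\in\cR(f)}\sgn X_g\Big)\min_{g\in\cR(f)}\abs{X_g}.
\]
Clearly $\abs{MX}\le M\abs{X}$. For $a\ge0$ we have $Ma\le K_pa$ for every $p$, with equality for some pure $p$. Hence, on nonnegative vectors, $M$ is monotone, positively homogeneous and superadditive.

A \emph{final class} of $p$ is a nonempty set $C\subseteq E$ such that the rows of $K_p$ indexed by $C$ vanish outside $C$, and the restriction of $K_p$ to $C$ is irreducible. The \emph{eigenvalue} of the class is the Perron eigenvalue of this restriction. By following nonzero entries of $K_p$, one can reach a final class from any edge. Let $\rho$ be the least eigenvalue of a final class of a pure selection.

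\begin{lemma}\label{l:v}
We have $\rho>1$, and there is a vector $v$ with least entry $1$ such that $Mv\ge\rho v$.
\end{lemma}

\begin{proof}
Row $e$ of $K_p$ has sum $\deg\lam(e)-1\ge1$. So a final class has eigenvalue greater than $1$ unless all of its bits have degree $2$. In that case its nonzero entries give an infinite non-backtracking walk in $B$ that meets only bits of degree $2$. Such a walk contains a cycle, contrary to our assumptions.

Let $1<\rho'<\rho$ and $\eps=\rho^{-\abs E}$. By Brouwer's theorem, there is $v\in[\eps,1]^E$ with $v=\max(\eps,\min(1,Mv/\rho'))$. Choose a pure $p$ with $Mv=K_pv$. If $v_e<1$, then $(K_pv)_e\le\rho'v_e$. A final class on which $v<1$ would therefore have eigenvalue at most $\rho'$, so every final class of $p$ contains an edge at which $v$ equals $1$.

Given $e$, take a shortest path of nonzero entries of $K_p$ from $e$ to such an edge. These entries are at least $1$, so $v_e\ge(\rho')^{1-\abs E}>\eps$. Thus $v=\min(1,Mv/\rho')$, and $Mv\ge\rho'v$. Let $\rho'$ increase to $\rho$, pass to a limit point in $[\eps,1]^E$, and rescale.
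\end{proof}

Since $K_pv\ge\rho v$, a final class of any selection, pure or not, has eigenvalue at least $\rho$. We call the class \emph{critical} when equality holds.

\begin{definition}
The graph $B$ is \emph{balanced} if, at each check of degree at least $3$, the right Perron vector $z$ of $K$ takes the same value on all edges.
\end{definition}

In a balanced graph $K_pz=Kz$ for every $p$. So all final classes have the same eigenvalue, $Kz=\rho z$, and $E$ itself is a critical class of the uniform selection. A graph with checks of degree $2$ is balanced vacuously. A graph in which all bits have degree $d$ is balanced, with $z$ constant and $\rho=d-1$.

We turn to signs. For patterns $\sig,\sig'\in\{\pm1\}^E$, write $\sig\to\sig'$ if
\[
\sig'_e=\prod_{g\in\cR(f)}\sig_g\qquad\text{for all $e$ and all $f\in\cL(e)$}.
\]
This says that the terms of each sum $(M\sig)_e$ all have the sign $\sig'_e$. A pattern has at most one successor.

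\begin{definition}
A \emph{coherent sequence} is a periodic sequence $\sig^{(0)}\to\sig^{(1)}\to\cdots$. The pattern of a word $w$ is $\sig^w_e=(-1)^{w_{\lam(e)}}$. A word is \emph{alternating} if all checks have even degree and the word violates all of them.
\end{definition}

We have $\sig^w\to\sig^w$ for a codeword, and $\sig^w\to-\sig^w\to\sig^w$ for an alternating word.

\begin{proposition}\label{p:signs}
Suppose that all bits have degree at least $3$. If $\sig\to\sig'\to\sig''\to\sig'''$, then $\sig''$ is the pattern of a codeword or of an alternating word. In particular, these are exactly the patterns that occur in coherent sequences.
\end{proposition}

\begin{proof}
For any two edges $e,e'$ at a bit, $\cL(e)$ and $\cL(e')$ intersect. So a pattern with a predecessor is the pattern of a word. If $\sig^w\to\sig^{w'}$, then for each edge $f$ the sum $w_{\lam(f)}+w'_{\lam(f)}$ equals the parity of $w$ at the check of $f$. As $B$ is connected, either $w$ is a codeword and $w'=w$, or $w$ violates every check and $w'$ is its complement.

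Apply this to the last two arrows. If the word of $\sig''$ is not a codeword, then it and its complement both violate every check. All check degrees are then even.
\end{proof}

\section{The Sum-Product Algorithm with Checks of Arbitrary Degree}\label{s:SPA}

We use log-likelihood ratios. In terms of the odds $u_\ell$, $x_e$, $y_e$ of \cite{BO}, these are $\gamma_\ell=-\log u_\ell$, $X_e=-\log x_e$ and $Y_e=-\log y_e$.

\begin{algorithm}[Sum-Product Algorithm]
Given $\gamma\in\R^L$, put $X^{(0)}=0$, and for $t\ge0$ compute
\begin{align*}
\tanh\big(Y_f^{(t)}/2\big)&=\prod_{g\in\cR(f)}\tanh\big(X_g^{(t)}/2\big),\\
X_e^{(t+1)}&=\gamma_{\lam(e)}+\sum_{f\in\cL(e)}Y_f^{(t)},\qquad
\hat X_\ell^{(t)}=\gamma_\ell+\sum_{\lam(f)=\ell}Y_f^{(t)}.
\end{align*}
The \emph{hard decision} at iteration $t$ is the word supported on $\{\ell:\hat X^{(t)}_\ell<0\}$.
\end{algorithm}

There is no clipping and no stopping rule. The SPA \emph{converges to the codeword $w$} if $\sig^w_eX_e^{(t)}\to+\infty$ for every $e$. This is the notion used in the proofs of \cite[\S4]{BO}. The following facts are standard; see \cite[Lemma~12]{JP} for the statement about $\ms_f$.

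\begin{proposition}\label{p:check}
As functions of $X$, both $Y_f$ and $\ms_f$ are $1$-Lipschitz in the sup norm. They have the same sign, and differ by at most $\log\abs{\cR(f)}$.
\end{proposition}

\begin{proof}
The function $\ms_f$ is continuous, and on each of finitely many polyhedral cones it equals some $\pm X_g$. So it is $1$-Lipschitz. The function $Y_f$ is obtained by iterating the check rule with two arguments. If $s,s'$ are the two hyperbolic tangents, the moduli of the partial derivatives of that rule add up to $(\abs s+\abs{s'})/(1+\abs{ss'})\le1$.

The signs clearly agree, so for the last claim we may take all $X_g>0$. Then $Y_f\le\min X_g$. Two odds $x,x'$ combine at a check to $(x+x')/(1+xx')\le x+x'$, whence $\exp(-Y_f)\le\sum_g\exp(-X_g)$.
\end{proof}

Let $d_{\max}$ and $k_{\max}$ be the largest bit and check degrees, and put
\[
\beta=\norm\gamma+(d_{\max}-1)\log(k_{\max}-1),\qquad \alpha=\frac{\beta}{\rho-1},
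\]
so that $\alpha+\beta=\rho\alpha$. The proposition gives
\begin{equation}\label{e:pert}
\norm{X^{(t+1)}-MX^{(t)}}\le\beta\qquad(t\ge0).
\end{equation}
This inequality takes the place of the linear recursion of \cite{BO}.

\section{Convergence of the SPA}\label{s:conv}

We recall the structure of irreducible matrices \cite[Ch.~3]{Minc}. Let $C$ be a critical class of $p$, and restrict $K_p$ to $C$. Let $h$ be its index of imprimitivity, and let $y$ and $z$ be its left and right Perron vectors. Write $a_{[i]}$ for the restriction of a vector $a$ to $C_i$, where $C=C_0\cup\dots\cup C_{h-1}$ is the cyclic partition and indices are read modulo $h$.
\begin{itemize}
\item If $e\in C_i$ and $K_p(e,g)>0$, then $g\in C_{i+1}$.
\item We may normalize so that $\min z=1$ and $y_{[i]}z_{[i]}=1$ for all $i$.
\item The matrix $(K_p/\rho)^{hn}$ is block diagonal, and its $i$th block tends to the positive matrix $z_{[i]}y_{[i]}$ as $n\to\infty$.
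\end{itemize}

\begin{theorem}\label{t:general}
Let $C$ be a critical class, and let $\gamma$ be any input.
\begin{enumerate}
\item[(a)] There are $\kappa_0,\dots,\kappa_{h-1}\ge0$ such that
\[
\abs{X_e^{(t)}}=\kappa_{i+t}\,z_e\,\rho^t+o(\rho^t)\qquad(e\in C_i).
\]
\item[(b)] With $v$ as in Lemma~\ref{l:v}, the SPA converges to the codeword $w$ if and only if, for some $t$, we have $\sig^w_eX_e^{(t)}>\alpha v_e$ for all $e$. In that case $\abs{X_e^{(t)}}=\Theta((M^tv)_e)$ for every $e\in E$, all $\kappa_j$ are positive, and $\min_e\abs{X_e^{(t)}}=\Theta(\rho^t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On $C$, put $a^{(t)}=\rho^{-t}(\abs{X^{(t)}}+\alpha z)$. By \eqref{e:pert}, $\abs{X^{(t+1)}}\le K_p\abs{X^{(t)}}+\beta z$ on $C$, so $a^{(t+1)}\le\rho^{-1}K_pa^{(t)}$. Fix $j$. The nonnegative numbers $\phi_t=y_{[j-t]}\,a^{(t)}_{[j-t]}$ are then nonincreasing; call their limit $\kappa_j$.

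Fix $i$, and consider only those $t$ with $i+t\equiv j$. Letting $n\to\infty$ in $a^{(t+hn)}\le(K_p/\rho)^{hn}a^{(t)}$, and then letting $t\to\infty$, gives $\limsup a_e^{(t)}\le\kappa_jz_e$ for each $e\in C_i$. On the other hand, $y_{[i]}$ is positive and $y_{[i]}(a^{(t)}_{[i]}-\kappa_jz_{[i]})\ge0$. Hence $a_e^{(t)}\to\kappa_jz_e$.

(b) Multiplication by $\sig^w$ commutes with $M$, so we may take $w=0$. The condition is obviously necessary. By \eqref{e:pert} and superadditivity,
\[
\abs{X^{(t+1)}}+\alpha v\le M\abs{X^{(t)}}+\rho\alpha v\le M\big(\abs{X^{(t)}}+\alpha v\big),
\]
so $\abs{X^{(t)}}\le\alpha M^tv$. In the same way, if $X^{(t)}\ge\alpha v$, then
\[
X^{(t+1)}-\alpha v\ge MX^{(t)}-\rho\alpha v\ge M\big(X^{(t)}-\alpha v\big)\ge0 .
\]
If the condition holds at $t_0$, then $X^{(t_0)}-\alpha v\ge\eps M^{t_0}v$ for some $\eps>0$. So $X^{(t)}\ge\eps M^tv\ge\eps\rho^tv$ for all $t\ge t_0$. Together with (a), this proves the remaining claims.
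\end{proof}

Now let $B$ be balanced. We take $C=E$ with the uniform selection, and write $E_i$ for the cyclic classes. The vector $z$ has a constant value $\zeta_f$ on each set $\cR(f)$. The weights $q_{ef}=\zeta_f/(\rho z_e)$, for $f\in\cL(e)$, add up to $1$. Let $q$ be the least of all these weights; then $0<q\le1/2$, because some bit has degree at least $3$. Define
\[
(Nx)_e=\sum_{f\in\cL(e)}q_{ef}\ms_f(x).
\]
If $X_g=z_gx_g$ for all $g$, then $(MX)_e=\rho z_e(Nx)_e$. We say that a \emph{cancellation} occurs in $Nx$ if one of the sums $(Nx)_e$ contains terms of opposite signs.

The entries of $Nx$ on $E_i$ depend only on those of $x$ on $E_{i+1}$. So we regard $N$ as a self-map of the disjoint union of the spaces $\R^{E_i}$. Likewise, $\to$ is a relation between patterns on $E_{i+1}$ and patterns on $E_i$. Let $W$ be the set of these patterns that lie on a cycle of $\to$. For $x\in\R^{E_i}$ put
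\[
\mu(x)=\max\Big(0,\ \max_{\sig}\min_{e\in E_i}\sig_ex_e\Big),\qquad \Delta(x)=\norm x-\mu(x),
\]
where $\sig$ runs over the patterns on $E_i$ that belong to $W$. Thus $\mu(x)=\min_e\abs{x_e}$ if the sign pattern of $x$ is in $W$, and $\mu(x)=0$ otherwise. The function $\mu$ is $1$-Lipschitz. By Proposition~\ref{p:check} and the definition of $\to$,
\begin{equation}\label{e:mono}
\norm{Nx-Nx'}\le\norm{x-x'},\qquad \norm{Nx}\le\norm x,\qquad \mu(Nx)\ge\mu(x).
\end{equation}

\begin{lemma}\label{l:contract}
There are constants $A_0$ and $\eta<1$, depending only on the balanced graph $B$, such that $\Delta(N^tx)\le A_0\eta^t\norm x$ for all $x$ and $t$.
\end{lemma}

\begin{proof}
Choose a multiple $T$ of $h$ such that the diagonal blocks of $K^T$ are positive. Suppose that $\norm x\le b$ and $\abs{x_g}\le b-c$, where $c\ge0$. If $g$ feeds $e$, then $\abs{(Nx)_e}\le b-qc$. Repeating this $T$ times gives
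\begin{equation}\label{e:spread}
\norm{N^Tx}\le b-q^Tc .
\end{equation}
Let $J=\sum_i2^{\abs{E_i}}$ be the total number of patterns. Since $\Delta$ is nonincreasing under $N$, it suffices to prove
\[
\Delta(N^{J+T}x)\le(1-q^{T+1})\Delta(x).
\]
Put $b=\norm x$. If $\mu(x)>0$, the claim follows from \eqref{e:mono} and \eqref{e:spread} with $c=\Delta(x)$. So let $\mu(x)=0$, that is, $\Delta(x)=b$. If an entry of one of $x,Nx,\dots,N^Jx$ has modulus at most $(1-q)b$, we apply \eqref{e:spread} to that vector with $c=qb$.

Otherwise no cancellation occurs in these $J$ steps, since a sum containing terms of both signs has modulus at most $(1-q)b$. The $J+1$ sign patterns therefore form a chain under $\to$. Two of them coincide, and successors are unique, so the last one is in $W$. Hence $\Delta(N^Jx)\le qb\le(1-q^{T+1})b$.
\end{proof}

\begin{theorem}\label{t:balanced}
Let $B$ be balanced. There are constants $A$ and $\theta<\rho$, depending only on $B$, with the following property. For every input $\gamma$ there is a coherent sequence $\sig^{(t)}$ such that
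\[
\big|X_e^{(t)}-\kappa_{i+t}\,\sig_e^{(t)}\,z_e\,\rho^t\big|\le A\beta\,\theta^t\qquad(e\in E_i,\ t\ge0).
\]
The SPA converges to the codeword $w$ if and only if all $\kappa_j$ are positive and $\sig^{(t)}=\sig^w$ for all $t$. Each product $\kappa_{i+t}\sig_e^{(t)}$ is a Lipschitz function of $\gamma$, with constant $1/(\rho-1)$.
\end{theorem}

\begin{proof}
Fix $j$, and let $x^{(t)}$ be the vector on $E_{j-t}$ with entries $X_e^{(t)}/(z_e\rho^t)$. Put $\alpha_t=\alpha\rho^{-t}$. By \eqref{e:pert},
\begin{equation}\label{e:step}
\norm{x^{(t+1)}-Nx^{(t)}}\le\alpha_t-\alpha_{t+1}.
\end{equation}
With \eqref{e:mono}, this shows that $\norm{x^{(t)}}+\alpha_t$ is nonincreasing and $\mu(x^{(t)})-\alpha_t$ is nondecreasing. It also gives $\norm{x^{(s)}}\le\alpha$ and $\norm{x^{(t)}-N^{t-s}x^{(s)}}\le\alpha_s$ for $s\le t$. Take $s=\lfloor t/2\rfloor$ and $\omega=\max(\eta,1/\rho)^{1/2}$. Lemma~\ref{l:contract} yields
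\[
\Delta(x^{(t)})\le A_0\eta^{t-s}\alpha+2\alpha_s\le\alpha(A_0+2\sqrt\rho)\,\omega^t .
\]
The two monotone sequences therefore have a common limit, which is $\kappa_j$, and
\[
\mu(x^{(t)})-\alpha_t\le\kappa_j\le\norm{x^{(t)}}+\alpha_t .
\]

Say that $x^{(t)}$ is \emph{locked} if $\mu(x^{(t)})>\alpha_t$. Its sign pattern $\sig$ is then in $W$. If $\sig'$ is the successor of $\sig$, then \eqref{e:step} gives $\sig'_ex_e^{(t+1)}>\alpha_{t+1}$ for all $e$ in its class. So all later vectors are locked, and their patterns run through a cycle of $\to$. Extend this cycle periodically back to $t=0$, to define $\sig^{(t)}$ on $E_{j-t}$. If no $x^{(t)}$ is locked, then $\kappa_j=0$, and we take all these signs to be $+1$.

If $x^{(t)}$ is locked, then $\abs{x_e^{(t)}-\kappa_j\sig_e^{(t)}}\le\Delta(x^{(t)})+\alpha_t$. If it is not, then
\begin{equation}\label{e:unlocked}
\norm{x^{(t)}}+\kappa_j\le2\Delta(x^{(t)})+3\alpha_t .
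\end{equation}
In both cases
\begin{equation}\label{e:error}
\abs{x_e^{(t)}-\kappa_j\sig_e^{(t)}}\le2\Delta(x^{(t)})+3\alpha_t\le\alpha\,(2A_0+4\sqrt\rho+3)\,\omega^t .
\end{equation}
The $h$ values of $j$ together define a coherent sequence on $E$, and the estimate follows with $\theta=\rho\omega$. The criterion for convergence follows from the estimate, Theorem~\ref{t:general}(b) and periodicity.

Finally, let $\tilde X^{(t)}$ be the messages for a second input $\tilde\gamma$, and put $\ell_t=\max_e\abs{X_e^{(t)}-\tilde X_e^{(t)}}/z_e$. Proposition~\ref{p:check} gives $\ell_{t+1}\le\norm{\gamma-\tilde\gamma}+\rho\ell_t$, so $\ell_t\le\rho^t\norm{\gamma-\tilde\gamma}/(\rho-1)$. Divide by $\rho^t$, and let $t\to\infty$ in a residue class modulo a common period.
\end{proof}

When all checks have degree $2$, this reduces to \cite[Theorems~4.1 and~4.4]{BO}. Indeed, in that case a coherent sequence has one sign $\eps_j$ on all pairs $(e,t)$ with $e\in E_{j-t}$, because the blocks of $K^T$ are positive. Let $c_i\cdot\gamma=\sum_{e\in E_i}y_e\gamma_{\lam(e)}$. The recursion is linear, so $\rho^{-t}y_{[j-t]}X^{(t)}_{[j-t]}=\sum_{s=1}^t\rho^{-s}c_{j-s}\cdot\gamma$. In the limit,
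\[
\eps_j\kappa_j=\frac1{\rho^h-1}\sum_{i=0}^{h-1}\rho^i\,c_{j+i}\cdot\gamma .
\]
This is a positive multiple of $-\log U_j$, where $U_j$ is the product in \cite[Theorem~4.4]{BO}.

For the rest of this section, \emph{all bits have degree $d\ge3$ and some check has degree at least $3$}. Then $\rho=d-1$ and $z$ is the all-one vector. Moreover $h=1$. To see this, note that two edges at a bit are fed by a common edge, so the cyclic class is a function $i(\ell)$ of the bit. For distinct edges $f,g$ at a check we have $i(\lam(g))\equiv i(\lam(f))+1$, and three edges at one check force $1\equiv0$.

Let $D$ be the diameter of $B$, and put
\[
m=\abs E,\qquad H=m(D+d)\ge12 .
\]
The matrix $P=K/\rho$ factors as $P_LP_R$, where $(P_La)_e$ and $(P_Ra)_e$ are the averages of $a$ over $\cL(e)$ and $\cR(e)$. Both factors are doubly stochastic. Write $\osc(a)=\max a-\min a$. The next lemma is a Poincar\'e inequality, proved by a path argument in the spirit of \cite{DS}.

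\begin{lemma}\label{l:poincare}
For every $x\in\R^E$, $\ \osc(Px)^2\le27D\big(\norm x_2^2-\norm{P^2x}_2^2\big)$.
\end{lemma}

\begin{proof}
Put $a=Px$, $b=P_Ra$ and $\Lambda=\norm x_2^2-\norm{P^2x}_2^2$. For a node $n$, let $S_n(a)$ be the sum of squared deviations of $a$ from its mean on the edges at $n$. At a node of degree $k$, the relevant factor of $P$ preserves the mean and multiplies the deviations by $-1/(k-1)$. Hence $\norm{P_Rx}_2\le\norm x_2$, and
\begin{gather*}
\norm{P_Rx}_2^2-\norm a_2^2\ge3\sum_{\ell\in L}S_\ell(a),\qquad
\norm b_2^2-\norm{P_Lb}_2^2\ge\tfrac34\sum_{\ell\in L}S_\ell(b),\\
\norm a_2^2-\norm b_2^2\ge\tfrac35\sum_{r}\big(S_r(a)+S_r(b)\big),
\end{gather*}
where $r$ runs over the checks of degree at least $3$.

Form groups of numbers as follows. Each bit gives two groups, the values of $a$ and the values of $b$ on its edges. Each check of degree at least $3$ gives one group, containing the values of both $a$ and $b$, whose means agree. The squared range of a group is at most twice its sum of squared deviations. So the squared ranges add up to at most $\frac{10}3\Lambda$. At a check with only two edges $f,g$, we have $a_f=b_g$ and $b_f=a_g$.

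Fix an edge $g_0$ at a check of degree at least $3$. Given $e$, follow a shortest path from $\lam(e)$ to this check. It leads from $a_e$ to $a_{g_0}$ by moves within at most $D+1\le2D$ distinct groups, one for each node other than the checks of degree $2$, which are crossed at no cost. By Cauchy--Schwarz, $(a_e-a_{g_0})^2\le\frac{20}3D\Lambda$. Thus $\osc(a)^2\le\frac{80}3D\Lambda$.
\end{proof}

\begin{lemma}\label{l:rate}
Under the present assumptions, Lemma~\ref{l:contract} holds with $A_0=2dm$ and $\eta=\exp(-1/(240H))$.
\end{lemma}

\begin{proof}
Put $a^t=\abs{N^tx}$, so that $a^{t+1}\le Pa^t$. If a cancellation occurs in $N^{t+1}x$ at the edge $e$, then
\begin{equation}\label{e:cancel}
a_e^{t+1}\le(Pa^t)_e-\frac2{d-1}\min a^t .
\end{equation}
By Lemma~\ref{l:contract}, $\mu(N^tx)$ increases and $\norm{N^tx}$ decreases to a common limit $c$, and every entry of $a^t$ tends to $c$. Put $b^t=\max(a^t-c,0)$ and $Q_t=\norm{b^t}_2^2$. Then $0\le b^{t+1}\le Pb^t$, so $Q_t$ and $\norm{b^t}_1$ are nonincreasing.

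Fix $t$, put $\Lambda=Q_t-Q_{t+4}$, and let $s\in\{t+1,t+2,t+3\}$. We have $\norm{P^2b^{s-1}}_2^2\ge Q_{s+1}$ and
\[
\norm{Pb^{s-1}-b^s}^2\le\norm{Pb^{s-1}}_2^2-Q_s\le\Lambda .
\]
Since $Pb^{s-1}-b^s\ge0$, Lemma~\ref{l:poincare} gives $\osc(b^s)\le(\sqrt{27D}+1)\sqrt\Lambda$.

We claim that $(\min b^s)^2\le(d-1)\Lambda/2$ for one of these three values of $s$. We may assume that all three minima are positive. If no cancellation occurred in the three vectors $N^{s+1}x$, then Proposition~\ref{p:signs} would put the pattern of $N^{t+3}x$ in $W$. This would give $\mu(N^{t+3}x)=\min a^{t+3}>c$, which is impossible. So a cancellation occurs, for some $s$ and some edge $e$. With $\nu=\min b^s$, inequality \eqref{e:cancel} gives
\[
b_e^{s+1}\le(Pb^s)_e-2\nu/(d-1),
\]
because the right side is nonnegative. Hence $\Lambda\ge(Pb^s)_e^2-(b_e^{s+1})^2\ge2\nu^2/(d-1)$, as claimed.

For this $s$, Cauchy--Schwarz gives
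\[
Q_{t+4}\le m\norm{b^s}^2\le m\Big(\sqrt{27D}+1+\sqrt{(d-1)/2}\Big)^2\Lambda\le29H\,(Q_t-Q_{t+4}).
\]
So $Q_{t+4}\le\exp(-1/(30H))\,Q_t$ for every $t$. As $Q_0\le m\norm x^2$, we obtain
\[
\norm{b^t}_1\le\sqrt{mQ_t}\le m\,\eta^{t-3}\norm x .
\]

It remains to bound $\Delta(N^tx)$, and we may take $t\ge2$. Put $\eps=\norm{b^{t-2}}_1$. The sum of the entries of $a^s$ decreases to $mc$. So the total deficit of $a^s$ below $c$ is at most its total excess, and $\abs{a_e^s-c}\le\eps$ for all $e$ and all $s\ge t-2$.

If $\mu(N^tx)>0$, this gives $\Delta(N^tx)\le2\eps$. Otherwise, by Proposition~\ref{p:signs}, there is $s\in\{t-2,t-1,t\}$ such that $a^s$ has a zero entry or a cancellation occurs in $N^{s+1}x$. In the first case $c\le\eps$. In the second, \eqref{e:cancel} gives $c-\eps\le c+\eps-2(c-\eps)/(d-1)$, that is, $c\le d\eps$. So in all cases
\[
\Delta(N^tx)\le(d+1)\eps\le(d+1)m\,\eta^{t-5}\norm x\le2dm\,\eta^t\norm x.\qedhere
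\]
\end{proof}

\begin{theorem}\label{t:regular}
Suppose that all bits have degree $d\ge3$ and some check has degree at least $3$. For every input there are $\kappa\ge0$, a word $w$ and a sign $\eps$ such that, for all $e$ and $t$,
\[
\bigg|\frac{X_e^{(t)}}{(d-1)^t}-\kappa\,\eps^t\sig^w_e\bigg|\le\delta_t,\qquad
\delta_t=15\abs E\,\beta\exp\bigg(\!-\frac t{480\abs E(D+d)}\bigg).
\]
Either $w$ is a codeword and $\eps=1$, or $w$ is alternating and $\eps=-1$. The SPA converges to a codeword if and only if $\kappa>0$ and $\eps=1$. Every codeword and every alternating word occurs as $w$, with $\kappa>0$, on a nonempty open set of inputs.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{t:balanced} with Proposition~\ref{p:signs}. By Lemma~\ref{l:rate}, we may take $\omega=\exp(-1/(480H))$ in \eqref{e:error}. The coefficient of $\omega^t$ there is
\[
\beta\,\frac{4dm+4\sqrt{d-1}+3}{d-2}\le(12m+9)\beta\le15m\beta .
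\]
For the last claim, take $\gamma_\ell=\eps G(-1)^{w_\ell}$ with $G$ large. Then
\[
X^{(3)}=\eps G(1+\eps\rho+\rho^2)\sig^w+O(1),
\]
while $1+\eps\rho+\rho^2\ge3$ and $\alpha\le G+O(1)$. So $x^{(3)}$ is locked, with pattern $\eps^3\sig^w$. This is an open condition on $\gamma$.
\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
For a graph with checks of degree $2$, an alternating word is a proper $2$-coloring of the bits. The failure of convergence on bipartite graphs found in \cite[\S5]{BO} thus has a counterpart for codes of positive rate. Take a connected $(3,6)$-regular graph whose check matrix has independent rows. The all-one syndrome is attained, so there are as many alternating words as codewords. By Theorem~\ref{t:regular}, each of them has an open set of inputs on which the SPA oscillates forever.
\end{example}

\begin{example}
Suppose that all bits have degree $d\ge3$ and all checks have degree at least $3$. Then $\abs{Y_f}\le\log\cosh\norm X\le\norm X^2/2$. If $\norm\gamma\le1/(2d-2)$, induction gives $\norm{X^{(t)}}\le2\norm\gamma$ for all $t$. So $\kappa$ vanishes near the origin without vanishing identically. It cannot be the modulus of a linear form, as it is for checks of degree $2$.
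\end{example}

\begin{example}
This example shows that the exponent in $\delta_t$ has the right order. Let $n$ be large and odd, and take bits $(i,k)$ with $i\in\mathbb Z/n$ and $1\le k\le4$. Join $(i,k)$ to $(i+1,k)$ by a check of degree $2$, and for each $i$ join the four bits $(i,k)$ by a check of degree $4$. Then $d=3$ and $H=\Theta(n^2)$. There are no alternating words, and codewords do not depend on $i$.

Take $\gamma_{(i,k)}=G\cos(2\pi i/n)$. By symmetry, each check of degree $4$ receives four equal messages, and returns that message up to $O(1)$. Here and below the implied constants are absolute. Write $b_i^{(t)}=\hat X^{(t)}_{(i,k)}$. For a bit $\ell$ and an edge $e$ at $\ell$, we have
\[
X_e^{(t+1)}=\hat X_\ell^{(t)}-Y_e^{(t)},\qquad \sum_{\lam(f)=\ell}X_f^{(t+1)}=\gamma_\ell+2\hat X_\ell^{(t)} .
\]
These identities give
\[
b_i^{(t+1)}=b_{i-1}^{(t)}+b_i^{(t)}+b_{i+1}^{(t)}-2b_i^{(t-1)}+O(1)\qquad(t\ge1).
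\]
Let $\xi>\xi'$ be the roots of $x^2-(1+2\cos(2\pi/n))x+2$, so that $\xi=2-\Theta(n^{-2})$. Put $\phi_t=\sum_ib_i^{(t)}\cos(2\pi i/n)$ and $\psi_t=\phi_t-\xi'\phi_{t-1}$. Then
\[
\psi_{t+1}=\xi\psi_t+O(n),\qquad \psi_1=(1+\xi)Gn/2+O(n).
\]
For large $G$, therefore, $\psi_t$ is at least a positive multiple of $\xi^t$. The main term of Theorem~\ref{t:regular} does not depend on $i$, so it contributes nothing to $\phi_t$. Hence the normalized error cannot decay faster than $(\xi/2)^t=\exp(-\Theta(t/H))$.
\end{example}

\begin{example}\label{x:unbalanced}
The description of the signs in Theorem~\ref{t:balanced} can fail without balance. Take bits $a_1,a_2,b_1,b_2$ and checks $r_0,r_1,r_2,r_3$. Join $a_1$ and $a_2$ to each of $r_0,r_1,r_2$. For $i=1,2$, join $b_i$ to $r_i$ by ten edges and to $r_3$ by one edge. Write $(x_1,x_2,x_3)$ for the vector with value $x_1$ on the edges at $a_1,a_2$, value $x_2$ on the edges from $b_i$ to $r_i$, and value $x_3$ on the edges at $r_3$. Then $\rho=2$, and $v=(1,7,5)$ satisfies $Mv=2v$.

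Let $w$ be the word supported on $b_2$, which violates only $r_3$. The vector $\xi=\sig^w\cdot(1,2,5)$ satisfies $M\xi=2\xi$. Suppose that $\abs{X-\Gamma\xi}\le cv$ with $0\le c\le\Gamma/8$. Then the minima at $r_1$ and $r_2$ are attained on edges at $a_1$ or $a_2$, and $\abs{MX-2\Gamma\xi}\le2cv$. By \eqref{e:pert}, the inequality
\[
\abs{X^{(t)}-\Gamma\xi}\le(\Gamma/8-\beta)v
\]
therefore implies the same inequality at iteration $t+1$, with $2\Gamma$ in place of $\Gamma$.

For $\gamma_\ell=G(-1)^{w_\ell}$ and each fixed $t\ge2$, direct computation gives
\[
X^{(t)}=G\,\sig^w\cdot(2^t-1,\ 2^{t+1}+1,\ 5\cdot2^t-9)+O(1)\qquad(G\to\infty).
\]
So for large $G$ the inequality holds strictly at $t=6$, with $\Gamma=64G$. On an open set of inputs, then, all messages have order $\rho^t$ and eventually have the signs $\sig^w$. By Proposition~\ref{p:signs}, this pattern occurs in no coherent sequence. The same argument works in every connected finite cover, including those without parallel edges.
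\end{example}

\section{Trapping Sets}\label{s:trap}

In \cite[\S6]{BO} a trapping set is detached from its graph, and the rest of the graph is represented by virtual bits with constant inputs. Theorem~\ref{t:regular} lets us treat the whole graph at once.

\begin{corollary}\label{c:trap}
Let $B$ be as in Theorem~\ref{t:regular}. Suppose that, for some $t$, either $\kappa>\delta_t$ or a single message satisfies $\abs{X_e^{(t)}}>\delta_t(d-1)^t$. Then, from iteration $t$ on, the hard decision is a fixed codeword, or it flips at each iteration between an alternating word and its complement.

In particular, if at infinitely many iterations the hard decision violates some but not all checks, then $\kappa=0$ and $\norm{X^{(t)}}\le\delta_t(d-1)^t$ for all $t$.
\end{corollary}

\begin{proof}
By \eqref{e:unlocked} and \eqref{e:error}, either hypothesis implies that $x^{(t)}$ is locked. For $s\ge t$, both $X_e^{(s+1)}$ and $Y_e^{(s)}$ then have the sign $\eps^{s+1}\sig^w_e$. So does their sum, which is $\hat X^{(s)}_{\lam(e)}$. The second statement follows from the first, since $\delta_t\to0$.
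\end{proof}

Butler and Siegel \cite{BS} conclude that the unclipped SPA corrects elementary trapping sets of bit-regular codes, provided that density evolution correctly describes the growth of the messages outside the set. The corollary is a rigorous statement of this type for a finite graph. It applies to trapping sets that are not elementary, makes no assumption of independence or separation, and needs growth on only one edge. It does not assert that this growth takes place, and it asks for a rate close to $d-1$. Example~\ref{x:unbalanced} shows that on an irregular graph a trapping set can persist while all messages grow at the rate $\rho$.

\section{Concluding Remarks}\label{s:end}

\subsubsection*{Region of Convergence}
For the graphs of Theorem~\ref{t:regular}, the space of inputs is divided into one nonempty open set for each codeword, one for each alternating word, and the closed set where $\kappa=0$. The amplitude measures robustness: by the Lipschitz bound, changing each input by less than $(d-2)\kappa$ does not change the outcome. If $\kappa>0$, the outcome is settled as soon as $t>480H\log(15\abs E\beta/\kappa)$.

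\subsubsection*{Covering Graphs}
Balance and alternating words both lift to connected finite covers. For the graphs of Theorem~\ref{t:regular}, an open set of oscillating inputs therefore cannot be removed by passing to a cover. This extends an observation of \cite[\S7]{BO} to higher check degrees.

\subsubsection*{Other Decoders}
Theorem~\ref{t:general} and the estimates in Theorems~\ref{t:balanced} and~\ref{t:regular} use only \eqref{e:pert} and $X^{(0)}=0$. With a suitable $\beta$, they also hold for the min-sum and offset min-sum decoders, and for bounded inputs that vary with the iteration, such as those supplied by virtual bits.

\subsubsection*{Open Questions}
When $\kappa=0$ we have bounded the messages but have not described them. For an unbalanced graph and an input on which the SPA does not converge, we have determined only the moduli on critical classes. It would also be useful to know how much the gap in Theorem~\ref{t:regular} improves on expander graphs.

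\end{document}
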